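# ONE TEST FUNCTION SUFFICES: A SHORT PROOF OF THE WAVELET RATE FOR IRREGULAR CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

Let a density $f$ with $r$ square integrable derivatives be recoverable from a sampled density by a finite sum of shifted derivatives of order at most $J$, with compactly supported, sufficiently smooth coefficients. Hall, Ruymgaart, van Gaans & van Rooij (2001) showed that a linear wavelet estimator, with a suitable wavelet and resolution level, then has mean integrated squared error $O(n^{-r/(J+r+1/2)})$. We give a short, self-contained proof under the same assumptions. A choice of signs bounds the whole integrated variance by the variance of one sample mean, so that the form of the operator plays no part in the calculation. The resulting inequality is explicit and holds for every sample size.

*AMS subject classifications:* 42C15, 45E10, 62G07.
*Keywords and phrases:* deconvolution, boxcar kernel, linear wavelet estimator, random signs.

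## 1 Introduction

Deconvolution by Fourier methods becomes delicate if the transform of the kernel has zeros, as it does for the boxcar $\mathbf 1_{[0,1]}$. For a compactly supported input the zeros can be bypassed, because the input is a finite sum of shifted derivatives of the output. Hall, Ruymgaart, van Gaans & van Rooij (2001), henceforth HRGR, made this the basis of a wavelet method, related to those of Donoho (1995) for inverse problems and Hall & Patil (1995) for direct observations. Their main result, Theorem 5.1, gives the order of its mean integrated squared error (MISE). Other estimators for such kernels were later studied by Feuerverger, Kim & Sun (2008), Delaigle & Meister (2011) and Belomestny & Goldenshluger (2021). The periodic boxcar problem, where the rates are different, is treated by Johnstone & Raimondo (2004).

The purpose of this note is to simplify the proof of the theorem of HRGR. We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $g=Kf$, and the unknown density $f$ satisfies

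$$f=\mathcal Dg, \tag{1.1}$$

where $\mathcal D$ is a known differential operator with shifts, specified in Section 2. As in HRGR, the MISE is split into variance and squared bias. For the variance, they expand $\mathcal D^*$ on each basis function, dominate the result by a function assembled from all the derivatives and rescaled shifts, and bound the sum of the squared translates of this majorant uniformly in the resolution level. For the bias they use a wavelet approximation estimate, their (5.6), which is stated without proof.

Our argument needs neither the termwise expansion nor the majorant. We add up the basis functions, with signs, *before* applying the operator. What remains is the variance of one sample mean, and this is at most $1/n$ times the squared supremum of the function being averaged. The bias is bounded directly by partial integration. Both steps end with the same count of overlapping intervals, and the only wavelet theory used is that the basis is orthonormal and complete.

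The two devices are not new in themselves. Averaging over signs goes back to Orlicz (1933), and Rio (2017, Chapter 1) applies it to projection density estimators for directly observed mixing sequences. Writing a wavelet with $r$ vanishing moments as an $r$-th derivative is standard; see Mallat (1999, Chapter 6) and Unser & Blu (2003). Our contribution is the use of signs to take the inverse operator out of the variance calculation.

In Section 2 we describe the operators and record the one property that will be needed. Section 3 contains the proof. Like the theorem of HRGR, it concerns the upper bound for the linear estimator; thresholding and minimax lower bounds are not considered.

## 2 The operators and an example

All functions are real-valued, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$. For an integer $J\ge0$, let $\mathcal W_J$ be the class of compactly supported functions with $J$ continuous derivatives, and put

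$$|v|_J:=\max_{0\le j\le J}\ \sup_{x\in\mathbb R}|v^{(j)}(x)|,\qquad v\in\mathcal W_J .$$

The operators considered by HRGR, and their adjoints on $\mathcal W_J$, are

$$\mathcal Dg=\sum_{j=0}^J\sum_{i=0}^I c_{ji}\,g^{(j)}(\bullet-a_{ji}),\qquad
\mathcal D^*v=\sum_{j=0}^J\sum_{i=0}^I(-1)^j(c_{ji}v)^{(j)}(\bullet+a_{ji}), \tag{2.1}$$

with $a_{ji}\in\mathbb R$ and $c_{ji}\in\mathcal W_j$. We need (1.1) only in the weak form $\langle g,\mathcal D^*v\rangle=\langle f,v\rangle$ for $v\in\mathcal W_J$. This follows by partial integration if $g$ has $J$ locally integrable derivatives and (1.1) holds almost everywhere.

By the product rule, $\sup|\mathcal D^*v|\le C_{\mathcal D}|v|_J$, where $C_{\mathcal D}:=\sum_{j,i}2^j|c_{ji}|_j$. The sample mean

$$\ell_n(v):=\frac1n\sum_{l=1}^n(\mathcal D^*v)(X_l),\qquad v\in\mathcal W_J,$$

is therefore linear in $v$ and satisfies

$$\mathbf E\,\ell_n(v)=\langle f,v\rangle,\qquad \mathbf{Var}\,\ell_n(v)\le \frac{C_{\mathcal D}^2}{n}\,|v|_J^2 . \tag{2.2}$$

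Nothing else about the operator or the sample enters the proof.

**Example 2.1** (HRGR). Let $g=\mathbf 1_{[0,1]}*f$, with $f$ supported in a known interval $[A,B]$. Then $g'=f-f(\bullet-1)$, so that $\sum_{i=0}^Ig'(\bullet-i)=f-f(\bullet-I-1)$. Take an integer $I>B-A$ and a function $c\in\mathcal W_1$ that equals $1$ on $[A,B]$ and vanishes outside $[A-1,B+1]$. Multiplication by $c$ preserves $f$ and removes its translate. Hence

$$f=c\sum_{i=0}^I g'(\bullet-i), \tag{2.3}$$

which is (1.1) with $J=1$.

## 3 Estimation and MISE by means of one test function

Fix an integer $r\ge1$, and suppose that $f$ has $r$ square integrable derivatives. Write $\chi_{m,k}(x):=2^{m/2}\chi(2^mx-k)$. Let $\varphi,\psi\in\mathcal W_J$ be an orthonormal scaling function and its wavelet, with

$$\int x^j\psi(x)\,dx=0,\qquad j=0,\dots,r-1. \tag{3.1}$$

Thus, for each $M$, the functions $\varphi_{M,k}$ and $\psi_{m,k}$ ($m\ge M$, $k\in\mathbb Z$) form an orthonormal basis of $L^2(\mathbb R)$. Such pairs exist for all $J$ and $r$ (Daubechies (1992)). For an integer $M\ge0$ the estimator of HRGR is

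$$\hat f_M:=\sum_{k}\ell_n(\varphi_{M,k})\,\varphi_{M,k}. \tag{3.2}$$

The sum is finite because the $c_{ji}$ have compact support. Its coefficients are unbiased by (2.2), so Parseval's identity gives

$$\mathbf E\|\hat f_M-f\|^2=\sum_k\mathbf{Var}\,\ell_n(\varphi_{M,k})+\sum_{m\ge M}\sum_k\langle f,\psi_{m,k}\rangle^2 . \tag{3.3}$$

Let $S$ be a half-open interval of integer length $L$ containing the supports of $\varphi$ and $\psi$, and put $S_{m,k}:=2^{-m}(S+k)$. For each $m$,

$$\text{every point lies in exactly $L$ of the intervals } S_{m,k},\quad k\in\mathbb Z. \tag{3.4}$$

*The variance.* Take a finite set $F\subset\mathbb Z$ and consider the functions $v=\sum_{k\in F}\pm\varphi_{M,k}$. If $\mathbf{Var}\,\ell_n(v)$ is averaged over all choices of signs, the covariances cancel and $\sum_{k\in F}\mathbf{Var}\,\ell_n(\varphi_{M,k})$ remains. So at least one such $v$ has a variance as large as this sum. By (3.4), $|v|_J\le L\,2^{M(J+1/2)}|\varphi|_J$ whatever the signs. Now (2.2) yields

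$$\sum_{k\in F}\mathbf{Var}\,\ell_n(\varphi_{M,k})\ \le\ \mathbf{Var}\,\ell_n(v)\ \le\ \big(C_{\mathcal D}L|\varphi|_J\big)^2\,\frac{2^{(2J+1)M}}{n}. \tag{3.5}$$

Since $F$ is arbitrary, this bounds the first sum in (3.3).

*The bias.* The function

$$\Psi(x):=\int_{-\infty}^x\frac{(x-t)^{r-1}}{(r-1)!}\,\psi(t)\,dt$$

satisfies $\Psi^{(r)}=\psi$. It vanishes to the left of the support of $\psi$ and, by (3.1), also to the right, so it is supported in $S$. Integrating by parts $r$ times and applying the Cauchy–Schwarz inequality, we find

$$\langle f,\psi_{m,k}\rangle^2=2^{-2rm}\langle f^{(r)},\Psi_{m,k}\rangle^2\le 2^{-2rm}\|\Psi\|^2\int_{S_{m,k}}|f^{(r)}|^2 . \tag{3.6}$$

By (3.4) the integrals on the right sum over $k$ to $L\|f^{(r)}\|^2$. Also $\sum_{m\ge M}2^{-2rm}\le\frac43\,2^{-2rM}$. This bounds the second sum in (3.3) and proves inequality (3.7) below. Its two terms have the same order at the level

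$$M(n):=\frac{\log_2 n}{2J+2r+1},$$

and substitution gives (3.8), which is Theorem 5.1 of HRGR.

**Theorem 3.1** *Let $X_1,\dots,X_n$ be i.i.d. with density $g$, and let the density $f=\mathcal Dg$, with $\mathcal D$ as in (2.1), have $r\ge1$ square integrable derivatives. Let $\varphi,\psi\in\mathcal W_J$ be an orthonormal scaling function and its wavelet, satisfying (3.1). Then for all integers $n\ge1$ and $M\ge0$,*

$$\mathbf E\|\hat f_M-f\|^2\le\big(C_{\mathcal D}L|\varphi|_J\big)^2\,\frac{2^{(2J+1)M}}{n}+\frac43\,L\,\|\Psi\|^2\|f^{(r)}\|^2\,2^{-2rM}. \tag{3.7}$$

*In particular, if $M=M(n)+O(1)$, then*

$$\mathbf E\|\hat f_M-f\|^2=O\big(n^{-r/(J+r+\frac12)}\big),\quad\text{as } n\to\infty. \tag{3.8}$$

*For fixed $\mathcal D$, this holds uniformly over any class of such $f$ on which $\|f^{(r)}\|$ is bounded.*

**Example 3.1** For the boxcar, with $f$ supported in a known compact interval and having $r$ square integrable derivatives, (2.3) gives $J=1$ and the rate $n^{-2r/(2r+3)}$. The theorem applies equally to the step function and spline kernels for which HRGR, in their Section 4, find inverses of the form (2.1).

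**Remark 3.1** HRGR write the choice of level as $M\sim M(n)$. This must be read as $2^M\asymp2^{M(n)}$, as we have done, because (3.8) can fail if only $M/M(n)\to1$ is required.

To see this, take Example 2.1 with $2^M\ge L$. The terms of $\mathcal D^*\varphi_{M,k}=-\sum_i(c\varphi_{M,k})'(\bullet+i)$ then have disjoint supports, so $|\mathcal D^*\varphi_{M,k}|\ge|(\varphi_{M,k})'|$ on $(A,B)$. With $H:=\sum_k\varphi'(\bullet-k)^2$ it follows that

$$n\sum_k\mathbf{Var}\,\ell_n(\varphi_{M,k})\ge2^{3M}\int_A^Bg(x)H(2^Mx)\,dx-\|f\|^2 .$$

As $H$ is continuous with period $1$ and mean $\|\varphi'\|^2$, the integral tends to $\|\varphi'\|^2\int_A^Bg>0$ as $M\to\infty$. Hence (3.8) fails whenever $M-M(n)\to\infty$.

**Remark 3.2** Independence was used only in (2.2), for a single bounded function of the observations. Suppose instead that $(X_l)$ is strictly stationary with marginal density $g$, and that the coefficients

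$$\alpha(t):=\sup\{|\mathbf P(U\cap V)-\mathbf P(U)\mathbf P(V)|:\ U\in\sigma(X_1),\ V\in\sigma(X_{1+t})\},\qquad t\ge1,$$

are summable. For bounded measurable $h$, the covariance inequality of Ibragimov (1962) states that $|\mathbf{Cov}(h(X_1),h(X_{1+t}))|\le4\alpha(t)\sup h^2$. Thus (2.2) holds with $C_{\mathcal D}^2$ multiplied by $1+8\sum_{t\ge1}\alpha(t)$. The same proof gives (3.7) with this factor in its first term, and the rate (3.8) is unchanged. This parallels the result of Rio (2017) for direct observations.
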